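# Sharp Thresholds for Feature Redundancy in Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n+1$ observations of $m$ independent Gaussian features, we study the largest set of features whose sample correlations are at most $t/\sqrt n$ in absolute value and whose variance inflation factors are at most $\lambda$. If $\log m=o(n)$, its size agrees with that predicted by a random graph with independent edges. For exponentially many features this prediction fails. We find the exact exponential threshold in $m$ at which such a set of size $\kappa n$ appears, for all $t$, all finite $\lambda$ and all $\kappa<1$. When only correlations are restricted, our formula continues to hold for a range of sizes exceeding $n$. For $t>1$ it eventually breaks down, and the size becomes doubly exponential in $(\log m)/n$. The proof rests on an auxiliary result that decouples the entries of a Gram matrix from its spectrum at speed $n^2$.

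**Key words:** Data Redundancy, Variance Inflation Factor, Nearly Orthogonal Vectors, Large Deviations.

**AMS Subject Classification:** Primary: 60F10, 60B20; Secondary: 62H20, 05C80.

## 1. Introduction

Two tests are commonly used to discard redundant features before fitting a model [11]. One bounds the correlation of each pair of retained features. The other bounds the variance inflation factor (VIF), which measures how well a feature is predicted by all the other retained features. Ganesan [8] asked how many features can pass both tests. In his model, pairs are correlated independently with probability $p$, and multicollinearity is described by small conflict sets. He obtained bounds of order $\log m/|\log(1-p)|$ that differ by a factor of at least two.

Correlations computed from a sample are dependent, and a VIF depends on the whole selected set. For sample correlations, the largest entry is well understood even for exponentially many features [6]. Restricted invertibility [13] selects well conditioned subsets, but does not control individual correlations at the scale $n^{-1/2}$. A one-sided correlation threshold gives a random geometric graph, whose cliques are studied in [4, 7, 12]. The difficulty in our problem is that a condition on entries and a condition on eigenvalues both have probability $e^{-\Theta(n^2)}$ and must hold together. The same difficulty arises for non-Gaussian Wigner matrices, where [20] proposes a formal rate function.

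In this paper we solve the problem for Gaussian data, using the actual sample correlations and VIFs. To our knowledge, the thresholds below were not previously known, even without the VIF condition. Our method needs convexity in only one feature at a time. It therefore also reaches sets with more features than observations, whose correlation matrix is singular and does not have a log-concave law.

Several ideas are borrowed. We use the cavity method together with convexity, as Shcherbina and Tirozzi [17] did for the perceptron. Central limit theorems for inner products of log-concave vectors are due to Jiang, Lee and Vempala [10]; we prove the version we need. The shape of our formula resembles the expectation consistent approximation of [15].

Section 2 states and proves the main theorem. The auxiliary lemmas are proved at the end of that section.

## 2. Nice Feature Sets

Consider $n+1$ independent observations of $m$ independent Gaussian features. After centering and scaling, the features become independent uniform points $v_1,\dots,v_m$ on the sphere of radius $\sqrt n$ in $\mathbb R^n$. For any tuple of vectors we write
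$$G_{ij}=\frac{\langle v_i,v_j\rangle}{n},\qquad X_{ij}=\sqrt n\,G_{ij}.\tag{2.1}$$
For features, $G$ is the sample correlation matrix. The VIF of $v_i$ is $(G^{-1})_{ii}=n/d_i^2$, where $d_i$ is the distance from $v_i$ to the span of the other vectors in the tuple.

Fix $t>0$ and $1<\lambda\le\infty$. A tuple is *good* if $|X_{ij}|\le t$ for all $i\ne j$. A set of features is *nice* if it is good and all its VIFs are at most $\lambda$. For $\lambda=\infty$ the second condition is void. Subsets of nice sets are nice. Let $N_m$ be the largest size of a nice set, and let $p=p(t)$ be the probability that a standard normal variable lies outside $[-t,t]$.

Two functions enter the answer. For $0<y<1$, let $\rho_y$ be the density on $[-1,1]$ proportional to $e^{-gz^2/2}$, with $g\in\mathbb R$ chosen so that its second moment is $y$. Let
$$D(y)=\mathrm{KL}(\rho_y\,\|\,N(0,y)),$$
where KL denotes relative entropy. This is the least possible value among laws on $[-1,1]$ with second moment $y$. Put $D(0)=0$ and $D(y)=\infty$ for $y\ge1$.

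For $\kappa<1$ and a probability measure $\mu$ on $[0,\infty)$, let
$$J_\kappa(\mu)=-\frac12\iint\log|x-x'|\,d\mu\,d\mu+\frac1{2\kappa}\int\big(x-(1-\kappa)\log x\big)d\mu+C_\kappa,\tag{2.2}$$
where $C_\kappa=\frac{\log\kappa}4-\frac3{4\kappa}-\frac{(1-\kappa)^2\log(1-\kappa)}{4\kappa^2}$ makes the minimum zero. For $\kappa>1$, put $J_\kappa(\mu)=\kappa^{-2}J_{1/\kappa}(\mu')$ if $\mu$ is $(1-1/\kappa)\delta_0$ plus $1/\kappa$ times the dilation of $\mu'$ by $\kappa$. Otherwise put $J_\kappa(\mu)=\infty$. Define
$$\begin{aligned}F(\mu)&=J_\kappa(\mu)+\frac12D\Big(\frac{\operatorname{Var}\mu}{\kappa t^2}\Big),\\ R(\kappa,t,\lambda)&=\inf\Big\{F(\mu):\int x\,d\mu=1,\ \int\frac{d\mu}x\le\lambda\Big\}.\end{aligned}\tag{2.3}$$
All infima over $\mu$ are taken over compactly supported measures.

Every $\kappa\in(0,1)$ is called *admissible*. When $\lambda=\infty$, we also call $\kappa>1$ admissible if $R(\kappa,t,\infty)<\infty$ and
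$$r(\kappa,t):=1+2\kappa t\,\partial_tR(\kappa,t,\infty)>0.\tag{2.4}$$
We write whp for "with probability tending to one as $n\to\infty$".

**Theorem 1.**

*(a) If $m\to\infty$ and $\log m=o(n)$, then whp*
$$N_m=(2+o(1))\frac{\log m}{|\log(1-p)|}.$$

*(b) Let $(\log m)/n\to c$, let $\kappa$ be admissible, and write $R=R(\kappa,t,\lambda)$. If $c<\kappa R$, then whp $N_m<\kappa n$. If $c>\kappa R$, then whp $N_m\ge(\kappa-o(1))n$. Moreover, $R>\frac12|\log(1-p)|$.*

*(c) Let $\lambda=\infty$ and $t>1$. There is $C=C(t)$ such that if $(\log m)/n\to c\ge C$, then whp*
$$2c-C\le\log\log(N_m/n)\le4c+C.$$

For finite $\lambda$ we always have $N_m\le n$, so (b) covers all possible proportional sizes. With independent edges the threshold would be $c=\frac\kappa2|\log(1-p)|$. Gaussian data therefore need exponentially more features than that model predicts. Part (c) shows that for $\lambda=\infty$ and large $c$ the model errs in the opposite direction.

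For $\lambda=\infty$, Lemma 6 reduces (2.3) to a minimum over one real variable. It also shows that admissibility extends to $\kappa=(1-o(1))/(t^2p)$ as $t\to\infty$. By (c), the formula in (b) cannot hold for all $\kappa$ when $t>1$. We do not determine where it first fails.

We use the following standard results.

**(F1)** For a centered Gaussian measure, a symmetric convex set and a symmetric slab are positively correlated [18]. Increasing the covariance decreases the measure of a symmetric convex set [3].

**(F2)** Suppose a density is proportional to $e^{-V-U}$, with $\nabla^2V>0$ and $U$ convex, possibly infinite. Then $\operatorname{Var}f\le\mathbb E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$ [5]. Consequently, if the density is even and $\nabla^2V\ge aI$, then $\mathbb Ee^{\langle h,x\rangle}\le e^{|h|^2/2a}$.

**(F3)** (Han's inequality.) Relative to an i.i.d. law, the relative entropy of $j$ coordinates of an exchangeable $k$-tuple is at most $j/k$ times that of the whole tuple.

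**(F4)** For $k$ standard Gaussian vectors with $k/n\to\kappa\ne1$, the empirical eigenvalue distribution $\mu_G$ satisfies a large deviation principle with speed $k^2$ and good rate function $J_\kappa$, which is strictly convex where finite [9]. The lower bound confines the eigenvalues near quantiles of $\mu$. For compactly supported $\mu$, it therefore holds with $\|G\|$ kept bounded.

Both bounds in (F4) carry over to uniform points on the sphere, for measures of mean one on a bounded interval. For the upper bound, give the vectors independent Gaussian lengths, which are whp all $(1+o(1))\sqrt n$. For the lower bound, the eigenvectors of the Gaussian matrix $G$ are Haar distributed given its eigenvalues. Its diagonal entries are thus whp all close to the mean of $\mu_G$, and we may normalize the vectors.

Except in part (a), we take $k=\lceil\kappa n\rceil$ and work in one of two settings, with $\delta>0$ fixed.

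- In the *spherical setting*, $\kappa<1$, $\theta\ge0$, and $v_1,\dots,v_k$ are independent and uniform on the sphere.
- In the *Gaussian setting*, $\kappa\ne1$, $\theta=0$, and the vectors are independent standard Gaussians.

Put $T=k^{-1}\operatorname{tr}(G+\delta)^{-1}$ and
$$Z=\mathbb E\big[e^{-\theta k^2T}\mathbf 1(\text{good})\big],\qquad L=Z^{-1}e^{-\theta k^2T}\mathbf 1(\text{good}).\tag{2.5}$$
Let $Q$ be the law with density $L$. Lemma 3 below shows that $-k^{-2}\log Z$ converges to
$$\Lambda(\theta,t)=\inf_\mu\Big\{F(\mu)+\theta\int\frac{d\mu}{x+\delta}\Big\},\tag{2.6}$$
where $\mu$ has mean one in the spherical setting. It also shows that the infimum is attained on a fixed interval $[0,K]$.

For a function $L$ of $k$ vectors and $A\subseteq[k]$, let $L_A$ be obtained by integrating out the vectors outside $A$. Lemma 2 turns the bounds
$$L_A\le\exp\big(\ell k|A|+\varepsilon^2k^2\big)\quad\text{for all }A\subseteq[k]\tag{2.7}$$
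into a lower bound for $N_m$ when $\log m\ge(\ell+3\varepsilon)k$.

*Proof of Theorem 1(a).* Let $k\to\infty$ with $k=o(n)$. We claim that a new feature extends a given good $i$-tuple, $i<k$, with probability $(1-p)^ie^{o(k)}$, uniformly in the tuple.

Write the new feature as a normalized Gaussian vector. Outside an event of probability $e^{-\Omega(n)}$, that vector has length $(1\pm\varepsilon)\sqrt n$. It suffices to estimate $\mathbb P(\|x\|_\infty\le t(1\pm\varepsilon))$ for $x\sim N(0,G)$. The lower bound follows from (F1).

For the upper bound, note that $\|G-I\|_F^2\le t^2k^2/n=o(k)$. The positive part $B$ of $I-G$ therefore has trace $o(k)$. With probability at least $1/2$, an independent $x'\sim N(0,B)$ has only $o(k)$ coordinates outside $[-\varepsilon,\varepsilon]$. The covariance of $x+x'$ is at least $I$. Applying (F1), and summing over the $e^{o(k)}$ possible sets of exceptional coordinates, gives the bound $(1-p(t+\varepsilon t+\varepsilon))^ie^{o(k)}$. Letting $\varepsilon\to0$ proves the claim.

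A $k$-tuple is thus good with probability $(1-p)^{k^2/2}e^{o(k^2)}$, and the union bound gives the upper bound for $N_m$. By the claim, the density of a tuple conditioned to be good satisfies $L_A\le(1-p)^{-|A|^2/2}e^{o(k^2)}$. So (2.7) holds with $\ell=\frac12|\log(1-p)|$, and Lemma 2 gives a good set of the required size.

It remains to control the VIFs. In a good $k$-set, choose a subset of size $\lfloor(1-\varepsilon)k\rfloor$ with the largest Gram determinant. This determinant is positive because $G$ has rank $k-o(k)$. Remove any $v$ from the subset and let $E$ be the span of what remains. By maximality, $v$ is farthest from $E$ among the $k'\ge\varepsilon k$ vectors not used to span $E$. The squared distances of these vectors, divided by $n$, add up to at least the sum of the $k'$ smallest eigenvalues of $G$. This sum is at least $k'-\sqrt{k'}\|G-I\|_F$. Hence the VIF of $v$ is $1+o(1)$. ∎

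*Proof of Theorem 1(b) for $\kappa<1$.* We use the spherical setting and abbreviate $\Lambda(\theta,t)$ to $\Lambda(\theta)$. For $\lambda=\infty$, take $\theta=0$: the union bound, Lemma 3 and Lemma 2 give the threshold directly. So let $\lambda<\infty$.

By Lemma 6, $F$ is strictly convex where finite on measures of mean one. A nice tuple has $T\le\lambda$, so $\mathbb P(\text{nice})\le e^{\theta\lambda k^2}Z$. By the minimax theorem, $\sup_{\theta\ge0}(\Lambda(\theta)-\theta\lambda)$ is the minimum of $F$ over measures of mean one on $[0,K]$ with $\int(x+\delta)^{-1}d\mu\le\lambda$. By compactness and lower semicontinuity, its limit as $\delta\downarrow0$ is at least $R$. Hence $\mathbb P(\text{nice})\le e^{-(R-o(1))k^2}$, and the union bound settles the case $c<\kappa R$.

For the converse, fix $\varepsilon>0$. Since $R$ is finite and convex in $\lambda>1$, we can choose $1<\lambda'<\lambda$ with $R(\kappa,t,\lambda')\le R+\varepsilon$. With $C_0$ as in Lemma 4, choose $\delta$ so that
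$$1/\lambda'-\delta-C_0\delta\lambda>1/\lambda.$$

The minimizer in (2.6) is unique, so the concave function $\Lambda$ is continuously differentiable for $\theta>0$. Testing with a measure concentrated near $1$ shows that $\Lambda'(\theta)<\lambda'$ for large $\theta$. Also $\Lambda(\theta)\le R+\varepsilon+\theta\lambda'$. We can therefore choose $\theta>0$ such that
$$\Lambda'(\theta)\le\lambda',\qquad\Lambda(\theta)-\theta\Lambda'(\theta)\le R+2\varepsilon.$$
Indeed, take a solution of $\Lambda'(\theta)=\lambda'$ if there is one, and a small $\theta$ otherwise. Differentiability and the exponential Markov inequality give $T\to\Lambda'(\theta)$ in $Q$-probability. Thus $\log L\le(R+3\varepsilon)k^2$ whp under $Q$.

Let $S=n^{-1}\sum_{j\ge2}v_jv_j^{\mathsf T}$, and let $w$ be the projection of $v_1$ on the range of $S$. The Schur complement formula gives
$$\frac1{((G+\delta)^{-1})_{11}}=\delta+\frac{d_1^2}n+\frac\delta n\,w^{\mathsf T}(S+\delta)^{-1}w.\tag{2.8}$$
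Condition on $v_2,\dots,v_k$, whose Gram matrix we call $G'$. By Lemma 4, the last term has variance $O(1/n)$ and mean at most $C_0\delta n^{-1}\operatorname{tr}(G'+\delta)^{-1}$. By interlacing, this mean is whp at most $C_0\delta\lambda$. By Lemma 3(ii), the left side of (2.8) is whp at least $1/\lambda'-o(1)$. Hence the VIF of $v_1$ is whp at most $\lambda$. By symmetry, a $Q$-distributed tuple whp becomes nice after deleting $o(k)$ vectors.

Restrict $L$ to this event and to the event in Lemma 3(iii). Lemma 2 now gives a nice set of size $(1-\varepsilon-o(1))k$ whenever $c>\kappa(R+6\varepsilon)$. ∎

*Proof of Theorem 1(b) for $\kappa>1$.* We use the Gaussian setting. Put $h(s)=(s-1-\log s)/(2\kappa)$. Dilating a measure of mean one by $s$ adds $h(s)$ to $J_\kappa$. So for every level $\tau>0$,
$$\Lambda(0,\tau)=\inf_{s>0}\{h(s)+R(\kappa,\tau/s,\infty)\}.\tag{2.9}$$
Lengths and directions of Gaussian vectors are independent. For $r\le1$, all $k$ squared lengths are at most $rn$ with probability $e^{-(h(r)+o(1))k^2}$. Therefore
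$$\mathbb P(k\text{ given features are good})\le\exp\big(-(\Lambda(0,rt)-h(r)-o(1))k^2\big).\tag{2.10}$$

Take $r=r(\kappa,t)\in(0,1]$ and $\tau=rt$. By Lemma 6, the expression in (2.9) is strictly convex in $\log s$ where finite. By (2.4), it is stationary at $s=r$. Thus $\Lambda(0,\tau)=h(r)+R$, and (2.10) settles the case $c<\kappa R$.

Now let $Q$ be defined at level $\tau$. By scaling,
$$\mathbb E_Q\exp\Big(-\frac{\beta-1}2\sum_i|v_i|^2\Big)=\beta^{-nk/2}\frac{Z(\beta\tau)}{Z(\tau)}.$$
The logarithm of the right side, divided by $k^2$, tends to
$$\Lambda(0,\tau)-\inf_s\Big\{h(s)+R(\kappa,\tau/s,\infty)+\frac{(\beta-1)s}{2\kappa}\Big\}.$$
This has derivative $-r/(2\kappa)$ at $\beta=1$, so $k^{-1}\operatorname{tr}G\to r$ in $Q$-probability. By Lemma 3(ii), whp $\sum_i|G_{ii}-r|=o(k)$.

Restrict $L$ to this event and to the event in Lemma 3(iii). Then change the reference law of each vector from $N(0,I)$ to $N(0,rI)$. This multiplies $L_A$ by
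$$\prod_{i\in A}r^{n/2}e^{(1/r-1)|v_i|^2/2}=\exp\big(-h(r)k|A|+o(k^2)\big),$$
so (2.7) holds with $\ell=R+\varepsilon$.

Realize the features as directions of independent $N(0,rI)$ vectors and apply Lemma 2. After deleting $o(k)$ vectors of atypical length, the directions are good at level $t+o(1)$. Since $R$ and $r$ are continuous in $t$, we may run this argument with a slightly smaller $t$, which proves the threshold. The inequality $R>\frac12|\log(1-p)|$ is proved for all $\kappa\neq1$ in Lemma 6. ∎

*Proof of Theorem 1(c).* By (2.9) and Lemma 6,
$$2\kappa\Lambda(0,t)\ge\inf_{s>0}\{s-1-\log s+\kappa\,p(t/s)\}.$$
For large $\kappa$ and $s\ge t/\sqrt{\log\kappa}$, the last term is at least $\kappa^{1/3}$. For smaller $s$, we have $-\log s\ge\frac12\log\log\kappa-\log t$. So $\kappa\Lambda(0,t)\ge\frac14\log\log\kappa-O(1)$. The upper bound follows from (2.10) with $r=1$.

For the lower bound we select features near a fixed configuration, a variant of the one in [19]. Let $q$ be the largest prime with $q^2\le n$, and let $\chi$ be the quadratic character of $\mathbb F_q$. The $q^3$ functions
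$$(x,y)\mapsto(q-1)^{-1/2}\chi(x+a_1)\mathbf 1(y=a_2x+a_3)$$
on $\mathbb F_q^2$ are unit vectors. Their inner products have absolute value at most $1/(q-1)=(1+o(1))/\sqrt n$, because distinct lines share at most one point and $\sum_x\chi(x)\chi(x+a)=-1$ for $a\ne0$. Take $k$ of them, $u_1,\dots,u_k\in\mathbb R^n$.

Let $a=(t-1)/3$ and $\eta=a/(2\sqrt{\log\kappa})$, with $\kappa$ large. Split the features into $k$ groups of size $\lfloor m/k\rfloor$. From group $i$ we seek a feature pointing in a direction $x_i=u_i+\eta z_i$, where $z_i\perp u_i$, $|z_i|\le1$, and
$$|\langle z_i,u_j\rangle|\le\frac a{\eta\sqrt n}\quad(j\ne i),\qquad|\langle z_i,x_j\rangle|\le\frac a{\eta\sqrt n}\quad(j<i).$$
Such features form a good set, since $|x_i|\ge1$ and $|\langle x_i,x_j\rangle|\le(1+2a+o(1))/\sqrt n$.

We estimate the allowed set by (F1), in the manner of [1]. Under $N(0,I/n)$ on $u_i^\perp$, each slab has measure at least $1-1/\kappa$. The allowed $z_i$ therefore have measure at least $\frac12(1-1/\kappa)^{2k}\ge e^{-5n}$. Their volume is then at least $e^{-O(n)}$ times that of the unit ball, and the allowed directions have spherical measure at least $(\eta/C')^n$, with $C'$ absolute. If $e^c\eta>C'$, then whp every step succeeds. This condition holds when $\log\log\kappa\le2c-C$. ∎

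### Mutually Good Tuples

The next lemma takes the place of the sequential selection lemma in [8], and avoids its loss of a factor of two. Passing to a maximal core is the device used in [2].

**Lemma 2.** *Fix $\ell\ge0$ and $\varepsilon>0$, and let $k\to\infty$. Let $L\ge0$ be a bounded function of $k$ i.i.d. points, with $\mathbb EL\ge1/2$, that satisfies (2.7) everywhere. If $\log m\ge(\ell+3\varepsilon)k$, then with probability tending to one, some $(1-\varepsilon)k$ of $m$ i.i.d. points form part of a tuple on which $L>0$.*

*Proof.* Let $\Gamma=e^{(\ell+2\varepsilon)k}$. Choose a largest $B$ for which some value $v_B$ has $L_B(v_B)\ge\Gamma^{|B|}/2$. The empty set qualifies, and (2.7) forces $|B|<\varepsilon k$. By maximality, the density $L'=L(v_B,\cdot)/L_B(v_B)$ satisfies $L'_A\le\Gamma^{|A|}$ for all $A$.

Assign a separate group of $m'=\lfloor m/k\rfloor$ points to each coordinate outside $B$. Let $U$ be the average of $L'$ over all choices of one point from each group. Then $\mathbb EU=1$ and
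$$\mathbb EU^2\le\sum_A(m')^{-|A|}\,\mathbb E\big[(L'_A)^2\big]\le(1+\Gamma/m')^k\to1.$$
Hence $\mathbb P(U>0)\to1$. ∎

### Decoupling Correlations from Eigenvalues

The following result says that, at speed $k^2$, the condition on the entries interacts with the spectrum only through the mean square of the entries.

**Lemma 3.** *In both settings the following hold.*

*(i) $-k^{-2}\log Z\to\Lambda(\theta,t)$. The infimum (2.6) is attained by a measure on $[0,K]$, where $K$ depends only on $\kappa$.*

*(ii) Under $Q$, both $G_{11}-k^{-1}\operatorname{tr}G$ and $((G+\delta)^{-1})_{11}-T$ tend to zero in mean square.*

*(iii) Suppose $\log L\le\ell k^2$ whp under $Q$. For every $\varepsilon>0$ there is an event $\mathcal G$ with $Q(\mathcal G)\to1$ such that $L\mathbf 1_{\mathcal G}$ satisfies (2.7).*

We first study the conditional law of one vector, and then that of two or four vectors.

**Definition 1.** Fix fewer than $k$ vectors $u_j$. A law $\nu$ for one further vector $v$ is *tame* if its density relative to the reference law is proportional to
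$$\exp\big(-\theta k\operatorname{tr}(G+\delta)^{-1}-U\big).$$
Here $G$ is the Gram matrix of $v$ and the $u_j$, and $U$ is an even convex function, possibly infinite, of the vector $(\langle v,u_j\rangle)_j$.

**Lemma 4.** *A tame law is even, and under it each $\langle v,u_j\rangle$ is log-concave. For some $C_0=C_0(\kappa)$ and all large $n$,*
$$\operatorname{Var}_\nu f\le C_0\,\mathbb E_\nu|\nabla f|^2,\qquad\mathbb E_\nu e^{\langle a,v\rangle}\le e^{C_0|a|^2}.\tag{2.11}$$

*Proof.* Evenness is clear, and the Gaussian setting follows from (F2). In the spherical setting, write $v=w+\sigma\omega$. Here $w$ lies in the span of the $u_j$, which has dimension $d<k$. Also $\sigma^2=n-|w|^2$, and $\omega$ is an independent uniform unit vector orthogonal to that span.

The matrix $G$ is affine in $w$, and $\operatorname{tr}(G+\delta)^{-1}$ is convex in $G$. So the density of $w$ is $e^{-V}$ times a log-concave function, where $V=-\frac{n-d-2}2\log(n-|w|^2)$. We have
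$$\langle\nabla^2V\,a,a\rangle\ge\frac{n-d-2}n\Big(|a|^2+\frac{\langle w,a\rangle^2}{\sigma^2}\Big).$$
The bracket is the squared length of the derivative of $w\mapsto v$ in direction $a$. Hence (F2) bounds the variance of $\mathbb E_\omega f$ by $\frac n{n-d-2}\mathbb E|\nabla f|^2$, and shows that $w$ is subgaussian. The Poincaré and subgaussian inequalities for the uniform vector $\omega$ complete the proof. ∎

Let $M=\binom k2$ and $Y=M^{-1}\sum_{i<j}X_{ij}^2$. Let $b\ge0$ be even and convex. Let $\Psi$ be bounded and nondecreasing, with two bounded derivatives. Write $Q_{b,\Psi}$ for the law with density
$$Z_{b,\Psi}^{-1}\exp\Big(-\theta k^2T-\sum_{i<j}b(X_{ij})-M\Psi(Y)\Big).\tag{2.12}$$
We recover $Q$ when $\Psi=0$ and $b$ is the *hard wall*, equal to zero on $[-t,t]$ and infinite elsewhere.

The function $e^{-M\Psi(Y)}$ is a mixture of the indicators of $\{Y\le y\}$, $y\le\infty$. So the conditional law of one vector given the others is a mixture of tame laws, and is tame if $\Psi=0$. In particular, all moments of $|v_1|^2/n$ and $X_{12}$ are bounded, even conditionally on $v_3,\dots,v_k$.

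Successive conditioning shows that $\sum_ic_i\langle v_i,a\rangle$ is uniformly subgaussian for unit vectors $c$ and $a$. A union bound over nets gives $K=K(\kappa)$ such that
$$Q_{b,\Psi}(\|G\|>x)\le e^{-xn/K}\qquad(x\ge K).\tag{2.13}$$

If $b$ vanishes on $[-t,t]$, then
$$Z\le Z_{b,0}\le\Big(1+\frac1t\int_t^\infty e^{-b}\Big)^MZ.\tag{2.14}$$
To see this, replace $b$ by the hard wall for one pair $ij$ at a time. Omit the factor for this pair and condition on all vectors except $v_i$. By Lemma 4, $X_{ij}$ then has an even unimodal density. Each replacement therefore loses at most the factor in brackets.

**Lemma 5.** *Let $b$ be finite or the hard wall, and let $l\in\{2,4\}$. For each $n$, fix values of $v_{l+1},\dots,v_k$ of positive weight whose Gram matrices have bounded norm. Let $Q'$ be the conditional law of $v_1,\dots,v_l$ under $Q_{b,\Psi}$.*

*(i) There is a tame $\nu$ such that $\nu^{\otimes l}(\mathcal E_n)\to0$ implies $Q'(\mathcal E_n)\to0$.*

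*(ii) If $b$ is finite, every subsequence has a further subsequence along which the $X_{ij}$, $i<j\le l$, converge under $Q'$ to i.i.d. variables. These either vanish or have a density proportional to $e^{-b(z)-\gamma z^2}$, with $\gamma\in\mathbb R$.*

*Proof.* We pass to subsequences freely.

*Step 1: a central limit theorem.* Let $x,y$ be independent with a tame law $\nu$ of covariance $\Sigma\le C_0I$. Let $B$ be symmetric with bounded norm, and put $\xi=x^{\mathsf T}By/\sqrt n$. For a function $\phi$ of $x$ with $|\phi|\le1$, applying (2.11) to linear and quadratic forms gives
$$|\mathbb E[x\phi]|=O(1),\qquad\|\mathbb E[(xx^{\mathsf T}-\Sigma)\phi]\|_F=O(1).$$

Let $g(z)=e^{iaz}$ and $\psi(y)=\mathbb E_xg'(\xi)$. By the first bound, $\psi$ is $O(n^{-1/2})$-Lipschitz, so $\operatorname{Var}\psi=O(1/n)$. The vector function
$$\Phi(y)=\mathbb E_x[xg(\xi)]-n^{-1/2}(\mathbb E\psi)\Sigma By$$
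has Jacobian
$$n^{-1/2}\Big(\mathbb E_x[(xx^{\mathsf T}-\Sigma)g'(\xi)]+(\psi(y)-\mathbb E\psi)\Sigma\Big)B.$$
Its expected squared Frobenius norm is $O(1/n)$. Thus $\mathbb E|\Phi-\mathbb E\Phi|^2=O(1/n)$ by (2.11). With $\sigma^2=n^{-1}\operatorname{tr}(B\Sigma B\Sigma)$, we get
$$\mathbb E[\xi g(\xi)]-\sigma^2\mathbb Eg'(\xi)=n^{-1/2}\mathbb E\langle By,\Phi-\mathbb E\Phi\rangle=O(n^{-1/2}),$$
locally uniformly in $a$. Solving this differential equation for the characteristic function shows that $\xi$ is asymptotically $N(0,\sigma^2)$.

For $l$ independent samples, the forms $v_i^{\mathsf T}B_{ij}v_j/\sqrt n$ belonging to different pairs are asymptotically independent. Indeed, in their joint characteristic function, integrate the factors involving $v_1$ over $v_1$. The result is $O(n^{-1/2})$-Lipschitz in the other vectors, and so is asymptotically constant. That constant is
$$\mathbb E_{v_1}\prod_{j>1}\mathbb E_{v_j}\exp\big(iv_1^{\mathsf T}B_{1j}v_j/\sqrt n\big).$$
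Each inner factor is asymptotically constant for the same reason. Now repeat with $v_2$, and so on.

*Step 2: the density of $Q'$.* Let $S=n^{-1}\sum_{j>l}v_jv_j^{\mathsf T}$ and $W=(S+\delta)^{-1}$. Let $Y_0$ be the contribution to $Y$ from pairs of fixed vectors. Take $\nu$ to be the tame law relative to the fixed vectors with
$$U=\sum_{j>l}b\big(\langle v,v_j\rangle/\sqrt n\big)+\Psi'(Y_0)\,v^{\mathsf T}Sv.$$
For $a=0,1,2$, let $\Xi_a=(v_i^{\mathsf T}W^av_j/n)_{i,j\le l}$. Let $\xi_{ij}\in\mathbb R^3$ consist of the entries $\sqrt n(\Xi_a)_{ij}$. Its first coordinate is $X_{ij}$. Finally, put $e=M(Y-Y_0)/k$.

By the subgaussian bound, the $\xi_{ij}$ for $i<j$, the diagonal entries of the $\Xi_a$, and $e$ are tight under both $Q'$ and $\nu^{\otimes l}$. Under $\nu^{\otimes l}$, the diagonal entries and $e$ converge in probability to constants, by (2.11). The $\xi_{ij}$ converge to i.i.d. centered Gaussian vectors, by Step 1.

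The Woodbury identity gives
$$kT=\text{const}-\operatorname{tr}\big[(I+\Xi_1)^{-1}\Xi_2\big].$$
Expand this in the off-diagonal entries. The zeroth order term is the sum of the one-vector terms already included in $\nu$. The first order term has trace zero. The second order term is $n^{-1}$ times a sum over pairs of quadratic forms in $\xi_{ij}$, with coefficients continuous in the diagonal entries. On bounded sets of our variables, the remainder is $O(n^{-3/2})$.

Similarly, $M\Psi(Y)=\text{const}+\Psi'(Y_0)ke+\zeta_n(e)$, where $\zeta_n(0)=0$ and $|\zeta_n'(e)|=O(e)$. It follows that
$$\frac{dQ'}{d\nu^{\otimes l}}=\frac1{z_n}\exp\Big(-\sum_{i<j\le l}b(X_{ij})-\Delta_n\Big).$$
Here $\Delta_n$ is uniformly bounded on bounded sets of our variables. Under $\nu^{\otimes l}$, it equals a constant plus $\sum_{i<j}\mathfrak q(\xi_{ij})+o(1)$ in probability, for a single quadratic form $\mathfrak q$.

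The Gaussian limit charges every neighbourhood of zero, so $z_n$ is bounded below. Since $\Delta_n$ is tight under $Q'$, this proves (i).

For (ii), integrate compactly supported continuous functions of our variables, and use tightness under $Q'$. This shows that the $\xi_{ij}$ converge under $Q'$ to i.i.d. vectors whose law is the Gaussian limit reweighted by $e^{-b-\mathfrak q}$. Integrating out the last two coordinates leaves a law of the stated form. ∎

*Proof of Lemma 3(ii).* Apply Lemma 5(i) with $l=2$. The two diagonal entries of each $\Xi_a$ differ by $o(1)$ in probability, and the off-diagonal entries are $o(1)$. The upper left $2\times2$ blocks of $G$ and $(G+\delta)^{-1}$ are $\Xi_0$ and $\delta^{-1}(I+\Xi_1)^{-1}$. The claim follows from (2.13), the moment bounds and exchangeability. The same proof applies to $Q_{b,\Psi}$ for finite $b$. ∎

*Proof of Lemma 3(i).* Let $b(z)=(|z|-t)_+^2$. For $s\ge0$ and $y>0$, there is a unique density $\rho_{s,y}\propto e^{-sb(z)-\gamma z^2}$ with second moment $y$. Put $H(s,y)=\int b\,\rho_{s,y}$ and $H(s,0)=0$. The function $H$ is smooth for $y>0$ and satisfies $0\le H\le y$. It is nondecreasing in $y$, because $b$ is nondecreasing in $z^2$.

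By the Gibbs variational principle, $\rho_{s,y}$ attains
$$D_s(y):=\min\Big\{\mathrm{KL}(\rho\,\|\,N(0,y))+s\int b\,d\rho:\ \int z^2d\rho=y\Big\}.$$
Hence $D_0=0$ and $\partial_sD_s=H$.

Write $\widehat g=M^{-1}\sum_{i<j}g(X_{ij})$. We claim that under every $Q_{sb,\Psi}$,
$$\widehat b-H(s,Y)\to0\quad\text{in mean}.\tag{2.15}$$
For $g=b$ or $g(z)=z^2$, let $u_g$ be the conditional mean of $g(X_{12})$ given $v_5,\dots,v_k$. Lemma 5(ii), (2.13) and the moment bounds show that $u_b-H(s,u_{z^2})\to0$ in probability. They also show that
$$\mathbb E[g(X_{12})g(X_{34})]=\mathbb Eu_g^2+o(1).$$
By exchangeability, the left side is $\mathbb E\widehat g^{\,2}+o(1)$. The first four vectors contribute $o(1)$ to $\widehat g$ in mean square, so
$$\mathbb E[\widehat g\,u_g]=\mathbb E[\widehat g\,g(X_{12})]+o(1)=\mathbb E\widehat g^{\,2}+o(1).$$
Therefore $\mathbb E(\widehat g-u_g)^2\to0$, which gives (2.15).

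We now trade the penalty on the entries for a penalty on $Y$. Fix $s_0,\eta>0$. Let $\chi$ be smooth, nondecreasing and eventually constant, with $\chi(y)=y+\eta$ for $0\le y\le2K^2/\kappa$. By (2.13), $Y$ lies in this range whp. Put
$$\Psi_s(y)=\int_s^{s_0}H(s',\chi(y))\,ds',\qquad0\le s\le s_0.$$
Each $\Psi_s$ is allowed in (2.12), and
$$\frac1M\frac d{ds}\log Z_{sb,\Psi_s}=\mathbb E_{Q_{sb,\Psi_s}}\big[H(s,\chi(Y))-\widehat b\,\big].$$
By (2.15) and dominated convergence, $k^{-2}(\log Z_{s_0b,0}-\log Z_{0,\Psi_0})$ tends to zero as $n\to\infty$ and then $\eta\to0$.

It remains to evaluate $Z_{0,\Psi_0}$, where $\Psi_0=D_{s_0}\circ\chi$. We have
$$Y=\frac n{k-1}\Big(\operatorname{Var}\mu_G-\frac1k\sum_i\big(G_{ii}-k^{-1}\operatorname{tr}G\big)^2\Big).$$
The subtracted term is nonnegative, so dropping it gives a lower bound for $Z_{0,\Psi_0}$. For the upper bound, (ii) and (2.13) let us restrict to the event that this term is $o(1)$ and $\|G\|\le K$. Applying (F4) and letting $\eta\to0$, we obtain
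$$-\lim k^{-2}\log Z_{s_0b,0}=\min_{\mu\text{ on }[0,K]}\Big\{J_\kappa(\mu)+\frac12D_{s_0}\Big(\frac{\operatorname{Var}\mu}\kappa\Big)+\theta\int\frac{d\mu}{x+\delta}\Big\},$$
with mean one required in the spherical setting.

Finally, $D_s(y)\uparrow D(y/t^2)$ as $s\to\infty$. Clearly $D_s(y)\le D(y/t^2)$. If $D_s(y)$ stays bounded, then $\int b\,\rho_{s,y}\to0$, so every weak limit of $\rho_{s,y}$ lives on $[-t,t]$ and has second moment $y$. Lower semicontinuity of relative entropy gives the reverse inequality.

By compactness the minima converge as $s_0\to\infty$, and by (2.14) their limit is $-\lim k^{-2}\log Z$. The argument works for every larger $K$, so the minimum does not depend on $K$ and equals (2.6). ∎

*Proof of Lemma 3(iii).* Now let $b(z)=s(|z|-t)_+$. By (2.14), we can take $s$ so large that $Z_{b,0}\le e^{\varepsilon k^2}Z$. For $v_1,\dots,v_j$ in the ball of radius $\sqrt{Kn}$, define
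$$f(v_1,\dots,v_j)=\log\mathbb E\Big[\exp\Big(-\theta k^2T-\sum_{i\le j<i'}b(X_{ii'})\Big)\mathbf 1_{\mathcal H}\Big].$$
The expectation is over $v_{j+1},\dots,v_k$ under the reference law. The event $\mathcal H$ says that these vectors are good and their Gram matrix has norm at most $K$. Extend $f$ by projecting each argument onto the ball. Then $f$ is symmetric and $O(\sqrt n)$-Lipschitz in each argument. Changing one argument changes $f$ by $O(n)$.

We first show that whp under $Q$,
$$f(v_A)-f(v_{A'})\le\varepsilon k^2\quad\text{whenever }|A|=|A'|.\tag{2.16}$$
Call this difference $\Delta$, and let $\widetilde Q\propto e^{\alpha\Delta}Q$ with $\alpha=2/(\varepsilon k)$. Since $\alpha\Delta=O(k)$, (2.13) shows that $\|G\|$ is whp bounded under $\widetilde Q$.

Write $\Delta$ as a sum of at most $k$ terms $f(v_B,v_i)-f(v_B,v_{i'})$ with $i,i'\notin B$. For one such term, condition on all vectors except $v_i$ and $v_{i'}$. By (2.11) and Lemma 5(i), the term is $o(n)$ in conditional $Q$-probability, uniformly over conditionings of bounded norm. The conditional law under $\widetilde Q$ has bounded density relative to that under $Q$, because $\alpha\Delta$ changes by $O(1)$ when two vectors change.

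Each term is $O(n)$, so $\mathbb E_{\widetilde Q}\Delta=o(k^2)$, uniformly in $A$ and $A'$. By convexity,
$$\log\mathbb E_Qe^{\alpha\Delta}\le\alpha\,\mathbb E_{\widetilde Q}\Delta=o(k).$$
Hence $Q(\Delta>\varepsilon k^2)\le e^{-2k+o(k)}$. A union bound over at most $4^k$ pairs proves (2.16).

Let $\mathcal E=\{\|G\|\le K,\ \log L\le\ell k^2\}$. Let $\mathcal B_j$ be the event that $\mathcal E$ occurs and
$$f(v_A)-\log Z>\ell kj+2\varepsilon k^2\quad\text{for every }A\text{ of size }j.$$
Suppose $Q(\mathcal B_j)\ge k^{-2}$. Then $Q(\cdot\mid\mathcal B_j)$ is exchangeable and has relative entropy at most $\ell k^2+2\log k$. The integral of $e^f$ over good $j$-tuples in the ball is at most $Z_{b,0}$. By the variational formula for relative entropy, the first $j$ coordinates therefore have relative entropy at least $\ell kj+\varepsilon k^2$. This contradicts (F3).

So whp no $\mathcal B_j$ occurs. Let $\mathcal G$ be the event that $\mathcal E$ occurs and
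$$f(v_A)-\log Z\le\ell k|A|+3\varepsilon k^2\quad\text{for all }A.$$
By (2.16), $Q(\mathcal G)\to1$. The marginal $(L\mathbf 1_{\mathcal G})_A$ is at most $e^{f(v_A)}/Z$, and it vanishes where the last inequality fails. Replacing $\varepsilon$ by $\varepsilon^2/3$ gives (2.7). ∎

### The Rate Function

Let $j_\kappa(y)$ be the infimum of $J_\kappa$ over measures with mean one and variance $\kappa y$. This function is convex and vanishes only at $y=1$. Such Coulomb gas problems also arise in the study of entanglement [14].

For $\kappa<1$, put $\beta=(1-\kappa)/\kappa$. We show below that on $0<y<1$ the function is determined by the following equations, with a parameter $0<u<1$:
$$a=\frac{u(1-u)}{u+\beta},\qquad y=u+\frac{a(1-u)^2}{(1+a)^2},\qquad-4y\,j_\kappa'(y)=(1-u)(1+ua).\tag{2.17}$$
For $\kappa>1$, the definition gives $j_\kappa(y)=\kappa^{-2}j_{1/\kappa}(y')$, where $y'=1-\kappa(1-y)$.

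**Lemma 6.** *The function $D$ is convex and nondecreasing. For $\kappa\ne1$,*
$$R(\kappa,t,\lambda)\ge R(\kappa,t,\infty)=\min_{y\le1}\Big\{j_\kappa(y)+\frac12D(y/t^2)\Big\}>\frac12|\log(1-p)|.$$
*Where finite, $R(\kappa,t,\infty)$ is convex and continuously differentiable in $\log t$. For $\lambda=\infty$ and $t>1$, every $\kappa>1$ with $2\kappa t^{-2}D'(t^{-2})<1$ is admissible.*

*Proof.* Differentiating the exponential family $\rho_y$ and integrating by parts gives
$$2yD'(y)=1-gy=2\rho_y(1)>0,\qquad D''(y)=\frac1{\operatorname{Var}(z^2)}-\frac1{2y^2}.$$
A second integration by parts gives $g(3y^2-\mathbb Ez^4)=(1-3y)(1-gy)$. Since $g$ and $1-3y$ have the same sign, $\mathbb Ez^4\le3y^2$. Hence $D''\ge0$. The first identity also shows that $2t^{-2}D'(t^{-2})\sim t^2p$ as $t\to\infty$.

Next let $\kappa<1$ and $y<1$. By Lagrange duality, the minimizer defining $j_\kappa(y)$ is the equilibrium measure of a field $\alpha x^2+\alpha'x-\frac\beta2\log x$, with $\alpha>0$. This field is convex and analytic. The measure therefore lives on one interval in $(0,\infty)$, and its density vanishes at both ends [16]. Write
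$$x=\sigma(1+\omega^2+2\omega\cos\phi),\qquad d\mu=\frac1\pi\Big(1+\sum_{l\ge1}c_l\cos l\phi\Big)d\phi,$$
where $0<\omega<1$ and $0\le\phi\le\pi$.

On the support, the field agrees up to a constant with
$$\int\log|x-x'|\,d\mu(x')=\text{const}-\sum_{l\ge1}\frac{c_l}l\cos l\phi.$$
Comparing coefficients gives $c_l=-\beta(-\omega)^l$ for $l\ge3$ and $c_2=-\beta\omega^2-4\alpha\sigma^2\omega^2$.

Put $u=\beta\omega^2/(1-\omega^2)$ and $a=\omega^2(1-u)$. Vanishing at the ends gives $c_1=-u\omega$ and $c_2=u\omega^2-1$. Thus $4\alpha\sigma^2\omega^2=1-u$, so $u<1$. The mean is $\sigma(1+a)=1$ and the variance is $\sigma^2\omega^2(1+ua)=\kappa y$. The multiplier $\alpha$ is determined by the minimizer, so $j_\kappa$ is differentiable with $j_\kappa'=-\kappa\alpha$. These identities give (2.17).

The last expression in (2.17) equals $1-u+u^2(1-u)^2/(u+\beta)$, which is strictly decreasing in $u$. So $u$ is a continuous function of $y$. It is injective and satisfies $0<u<y$, so it is increasing. Therefore $-4yj_\kappa'(y)$ is decreasing in $y$ and exceeds $1-y$. Both facts carry over to $\kappa>1$, because $y/y'$ is decreasing and at least one.

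It follows that $j_\kappa$ is convex in $\log y$ for $y\le1$, and that
$$j_\kappa(y)>\tfrac14(y-1-\log y)\qquad(y<1).$$
Values $y>1$ can be ignored in the formula for $R$, since $D$ is nondecreasing.

The quantity $\frac12(y-1-\log y)+D(y/t^2)$ is the least relative entropy, with respect to $N(0,1)$, of a law on $[-t,t]$ with second moment $y$. It is at least $|\log(1-p)|$. Equality holds only for the conditioned normal law, whose second moment is less than one. This proves the strict inequality.

The expression being minimized is jointly convex in $(\log y,\log t)$, so $R$ is convex in $\log t$. Fixing a minimizer $y$ gives a smooth function of $t$ that touches $R$ from above. Hence $R$ is differentiable, and continuously so by convexity. For $t>1$,
$$-t\,\partial_tR=\frac y{t^2}D'\Big(\frac y{t^2}\Big)\le t^{-2}D'(t^{-2}).$$
Together with (2.4), this proves the last assertion. ∎
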